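\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{^{\top}}
\newcommand{\opt}{^{\star}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rmax}{r_{\max}}
\DeclareMathOperator{\cvar}{CVaR}

\title{A Short Proof of the Soft-Robust Approximation Bound\\
for Batch Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft-robust policies are hard to compute when the unknown transition model stays
fixed over time, so one often averages the models instead of their returns. Lobo,
Ghavamzadeh, and Petrik bound the resulting error by the spread of the models'
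occupancy frequencies. Their proof relies on a perturbation lemma for these
frequencies. In this paper, we prove the bound in a few lines by exchanging two
independently drawn models. The argument also gives the optimal constant, and it
supplies the correction that is needed when the expected rewards vary with the model.
\end{abstract}

\section{Introduction}

In batch reinforcement learning, the data determine only a distribution over
Markov decision processes (MDPs). The \emph{static} soft-robust return of a policy
is a pessimistically weighted average of its returns in these MDPs. The
\emph{dynamic} return averages the transition probabilities first, which leads to
an approximation by a robust MDP (RMDP). The main theorem behind this
approximation is Theorem~5.1 of \citet{lobo}:
\begin{equation}\label{eq:original}
  \lvert\rho^D(\pi)-\rho^S(\pi)\rvert
  \;\le\; \frac{\gamma\,\rmax}{1-\gamma}\,\epsilon_1(\pi),
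\end{equation}
where $\epsilon_1(\pi)$ is the largest $L_1$ distance between the occupancy
frequencies of $\pi$ in two of the models.

The original proof, which is the only one we know of, compares the occupancy
frequency of the averaged model with the average of the occupancy frequencies. It
derives a linear system for their difference, inverts it, and estimates the
solution using a lemma on induced matrix norms and a Neumann series. It then
converts this vector estimate into two inequalities between returns.

We show that the vector estimate is unnecessary. In terms of the value function of
the averaged model, the error is an expectation over two independent models, and
exchanging them makes \eqref{eq:original} evident. Beyond the definitions of the
objectives, the proof uses only the linear equations for values and occupancy
frequencies and H\"older's inequality. These ingredients are standard.
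Appendix~\ref{app:related} credits them and relates the two proofs.

The shorter argument also yields more. \emph{First}, for $N$ models it improves
\eqref{eq:original} by the factor $1-1/N$, which is optimal. \emph{Second}, it
clarifies the scope of the theorem. \citet{lobo} allow rewards $r(s,a,s')$ in their
setup, but their proof uses a single expected reward vector $r_\pi$ for all models,
as is valid for rewards $r(s,a)$. We prove \eqref{eq:original} under exactly this
condition. Without it, we show that \eqref{eq:original} is false, and that it becomes
true when the $\gamma$ in the numerator is removed.

Section~\ref{sec:error} states the theorem and derives from it a bound on the loss of
the RMDP policy. Section~\ref{sec:examples} gives two examples, which establish
tightness and justify our departures from the original statements.

\section{Preliminaries}\label{sec:prelim}

Consider an MDP with $S$ states, finitely many actions, an initial distribution
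$p_0$, a discount factor $\gamma\in(0,1)$, and rewards
$\lvert r(s,a,s')\rvert\le\rmax$. Let $\Pi$ be the set of stationary randomized
policies. A policy $\pi$ and a transition model $P$ determine a transition matrix and
an expected reward vector, both linear in $P$:
\[
  P_\pi(s,s')=\sum_a\pi(s,a)P(s,a,s'),\qquad
  r_\pi(s)=\sum_{a,s'}\pi(s,a)P(s,a,s')\,r(s,a,s').
\]
The value function is $v=\sum_{t\ge0}\gamma^tP_\pi^t r_\pi$, the occupancy frequency
is given by $h\tr=\sum_{t\ge0}\gamma^tp_0\tr P_\pi^t$, and the return is
$\rho(\pi,P)=p_0\tr v=h\tr r_\pi$. Values are discounted sums of rewards, so
$\norm{v}_\infty\le\rmax/(1-\gamma)$. Splitting off the term $t=0$ of each series gives
the Bellman and flow equations \citep{puterman}:
\begin{equation}\label{eq:basic}
  v=r_\pi+\gamma P_\pi v,\qquad p_0\tr=h\tr(I-\gamma P_\pi).
\end{equation}

\paragraph{Soft-Robust Objectives.}
We are given models $\hat P^\omega$, $\omega\in\Omega=\{1,\dots,N\}$, with weights $f$
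in the probability simplex $\Delta^N$. We write $r_\pi^\omega$ and $h_\pi^\omega$ for
the reward vector and the occupancy frequency of $\pi$ in $\hat P^\omega$. For
$\xi\in\Delta^N$, the averaged model is $P^\xi=\sum_\omega\xi_\omega\hat P^\omega$.
The static and dynamic returns are
\begin{equation}\label{eq:objectives}
  \rho^S(\pi)=\min_{\xi\in\Xi}\sum_{\omega}\xi_\omega\,\rho(\pi,\hat P^\omega),
  \qquad
  \rho^D(\pi)=\min_{\xi\in\Xi}\rho(\pi,P^\xi),
\end{equation}
where, for $\lambda\in[0,1]$ and $\alpha\in[0,1)$,
\[
  \Xi=\bigl\{(1-\lambda)f+\lambda\zeta \;:\; \zeta\in\Delta^N,\
  \zeta\le f/(1-\alpha)\bigr\}.
\]
By the standard dual formula
$\cvar^\alpha[Z]=\min\{\zeta\tr Z:\zeta\in\Delta^N,\ \zeta\le f/(1-\alpha)\}$
\citep{shapiro}, $\rho^S(\pi)$ is the soft-robust criterion
$(1-\lambda)\E_f[Z]+\lambda\cvar^\alpha[Z]$ of $Z_\omega=\rho(\pi,\hat P^\omega)$.
Our upper bounds hold for every nonempty compact $\Xi\subseteq\Delta^N$, so they also
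cover the worst-case limit $\alpha=1$.

\paragraph{Robust MDPs.}
The S-rectangular set $\mathcal P^R$ consists of the models $P$ such that, for each
state $s$, there is a $\xi^s\in\Xi$ with
$P(s,\cdot,\cdot)=P^{\xi^s}(s,\cdot,\cdot)$. The RMDP objective is
$\rho^R(\pi)=\min_{P\in\mathcal P^R}\rho(\pi,P)$. Because the same $\xi$ may be used in
all states, $\rho^R\le\rho^D$. We denote maximizers of $\rho^S,\rho^D,\rho^R$ over
$\Pi$ by $\pi\opt_S,\pi\opt_D,\pi\opt_R$.

\section{RMDP Approximation Error}\label{sec:error}

In this section, we bound the errors of passing from $\rho^S$ to $\rho^D$ and from
$\rho^D$ to $\rho^R$. The \emph{first step} is the main theorem. Its case
$\kappa=\gamma$ contains \eqref{eq:original}.

\begin{thm}\label{thm:main}
Let $\pi\in\Pi$. Set $\kappa=\gamma$ if $r_\pi^\omega$ is the same for all
$\omega\in\Omega$, and $\kappa=1$ otherwise. Then
\[
  \lvert\rho^D(\pi)-\rho^S(\pi)\rvert\;\le\;
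  \Bigl(1-\frac1N\Bigr)\frac{\kappa\,\rmax}{1-\gamma}\,\epsilon_1(\pi),
  \qquad\text{where }\
  \epsilon_1(\pi)=\max_{i,j\in\Omega}\norm{h_\pi^i-h_\pi^j}_1 .
\]
\end{thm}

The proof opens Appendix~\ref{app:error}. The idea is that, for fixed weights $\xi$,
the error is the expected product of an occupancy frequency and a \emph{difference of
Bellman updates} in two independent models. Exchanging the models turns it into the
expected product of a \emph{difference of occupancy frequencies} and a Bellman update.

For the \emph{second step}, let $\xi_D\in\Xi$ attain the minimum in
$\rho^D(\pi\opt_D)$, let $v_D$ be the value function of $\pi\opt_D$ in $P^{\xi_D}$, and put
\[
  \delta(s,a,\xi)=\sum_{s'}P^\xi(s,a,s')\bigl(r(s,a,s')+\gamma v_D(s')\bigr)-v_D(s).
\]

\begin{lem}\label{lem:rect}
Let $\bar\epsilon_2=\max_s\bigl\lvert\min_{\xi\in\Xi}\sum_a
\pi\opt_D(s,a)\,\delta(s,a,\xi)\bigr\rvert$. Then
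\[
  \rho^D(\pi\opt_D)-\rho^D(\pi\opt_R)\;\le\;\frac{\bar\epsilon_2}{1-\gamma}.
\]
\end{lem}

This is Lemma~5.2 of \citet{lobo} with one correction. Their proof works with the norm
of a robust Bellman residual of $\pi\opt_D$, as $\bar\epsilon_2$ does. Their statement
instead uses $\epsilon_2=\max_{s,a}\min_{\xi\in\Xi}\delta(s,a,\xi)$, for which it fails
(Section~\ref{sec:residual}). Combining the two steps gives the corresponding form of
their Corollary~5.3.

\begin{cor}\label{cor:total}
Let $\epsilon_1=\max_{\pi\in\Pi}\epsilon_1(\pi)$. Set $\kappa=\gamma$ if $r_\pi^\omega$
is independent of $\omega$ for every $\pi$, and $\kappa=1$ otherwise. Then
\[
  \rho^S(\pi\opt_S)-\rho^S(\pi\opt_R)\;\le\;
  \frac{2(1-1/N)\,\kappa\,\rmax\,\epsilon_1+\bar\epsilon_2}{1-\gamma}.
\]
\end{cor}

Both results are also proved in Appendix~\ref{app:error}.

\section{Tightness and Counterexamples}\label{sec:examples}

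In this section, we examine the bounds on two small domains. Neither is needed for the
proof of Theorem~\ref{thm:main}. The calculations are in Appendix~\ref{app:examples}.

\subsection{Corridor Problem}

This domain has $N\ge2$ equally likely models, one action, and the states
$0,1,\dots,N,+,-$. The process starts in $0$, and the states $\pm$ are absorbing. Model
$i$ moves from $0$ to corridor $i$, from corridor $i$ to $+$, and from every other
corridor $j\in\{1,\dots,N\}$ to $-$. Let $g(\pm)=\pm\rmax$ with $\rmax>0$, and let
$g=0$ elsewhere.

\begin{prop}\label{prop:tight}
For all $\gamma,\alpha,\lambda$, the corridor problem attains equality in
Theorem~\ref{thm:main}, with $\kappa=\gamma$ when $r(s,a,s')=g(s)$ and with $\kappa=1$
when $r(s,a,s')=g(s')$. In the latter case, \eqref{eq:original} fails whenever
$N>1/(1-\gamma)$.
\end{prop}

\subsection{Waiting Problem}\label{sec:residual}

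This domain has two equally likely models, $\gamma=\alpha=1/2$, and $\lambda=1$, so that
$\Xi=\Delta^2$. The states are $0,+,-$, and the process starts in $0$. There, the action
\emph{wait} pays $-1/5$ and stays in $0$, while the action \emph{go} pays $0$ and moves
to $+$ or $-$ with equal probability. In the states $\pm$, the action has no effect and
the reward is $\pm1$. Model~1 keeps each of these two states fixed, and model~2 swaps them.

\begin{prop}\label{prop:residual}
In the waiting problem, $\epsilon_1=\epsilon_2=0$, but
\[
  \rho^S(\pi\opt_S)-\rho^S(\pi\opt_R)=\rho^D(\pi\opt_D)-\rho^D(\pi\opt_R)=2/5 .
\]
Hence $\epsilon_2$ cannot replace $\bar\epsilon_2$ in Lemma~\ref{lem:rect} or
Corollary~\ref{cor:total}.
\end{prop}

\section{Conclusion}

We bounded the gap between the static and dynamic soft-robust returns by exchanging two
independent models, with no perturbation estimate for occupancy frequencies. The same
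argument gives the best constant for every discount factor and number of models, whether
or not the expected rewards vary with the model.

\appendix

\section{Proofs: Section~\ref{sec:error}}\label{app:error}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\xi\in\Xi$ and draw $i,j$ independently from $\xi$. Write $P_i,r_i,h_i$ for
$\hat P_\pi^i,r_\pi^i,h_\pi^i$. Let $v$ be the value function of $\pi$ in $P^\xi$ and let
$q_i=r_i+\gamma P_iv$, so that the Bellman equation for $v$ reads $v=\E[q_j]$. By the flow
equation $p_0\tr=h_i\tr(I-\gamma P_i)$,
\begin{equation}\label{eq:telescope}
  \rho(\pi,\hat P^i)-\rho(\pi,P^\xi)\;=\;h_i\tr r_i-p_0\tr v\;=\;h_i\tr(q_i-v).
\end{equation}
Take expectations, and exchange $i$ and $j$ in the subtracted term:
\begin{equation}\label{eq:swap}
  \E\bigl[\rho(\pi,\hat P^i)\bigr]-\rho(\pi,P^\xi)
  \;=\;\E\bigl[h_i\tr(q_i-q_j)\bigr]
  \;=\;\E\bigl[(h_i-h_j)\tr q_i\bigr].
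\end{equation}
Since $\norm{v}_\infty\le\rmax/(1-\gamma)$, also $\norm{q_i}_\infty\le\rmax/(1-\gamma)$.
If $r_i$ does not depend on $i$, it drops out of \eqref{eq:swap} because $\E[h_i-h_j]=0$,
and what remains of $q_i$ satisfies
$\norm{\gamma P_iv}_\infty\le\gamma\rmax/(1-\gamma)$. Moreover,
\[
  \E\norm{h_i-h_j}_1\;\le\;\mathbb P[i\ne j]\,\epsilon_1(\pi)
  \;=\;(1-\norm{\xi}_2^2)\,\epsilon_1(\pi)\;\le\;(1-1/N)\,\epsilon_1(\pi).
\]
By H\"older's inequality, the two functions of $\xi$ minimized in \eqref{eq:objectives}
differ everywhere by at most the claimed bound. Therefore, so do their minima.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rect}]
Let $\pi=\pi\opt_D$, let $P\in\mathcal P^R$ attain $\rho^R(\pi)$, and let $h$ be the
occupancy frequency of $\pi$ in $P$. Entry $s$ of $r_\pi+\gamma P_\pi v_D-v_D$ equals
$\sum_a\pi(s,a)\,\delta(s,a,\xi^s)\ge-\bar\epsilon_2$. The vector $h$ is nonnegative and
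sums to $1/(1-\gamma)$, so the flow equation in \eqref{eq:basic} gives
\[
  \rho^R(\pi)-\rho^D(\pi)=h\tr r_\pi-p_0\tr v_D
  =h\tr(r_\pi+\gamma P_\pi v_D-v_D)\;\ge\;-\frac{\bar\epsilon_2}{1-\gamma}.
\]
It remains to note that $\rho^D(\pi\opt_R)\ge\rho^R(\pi\opt_R)\ge\rho^R(\pi)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:total}]
Let $c=(1-1/N)\,\kappa\,\rmax\,\epsilon_1/(1-\gamma)$. We apply Theorem~\ref{thm:main} to
both policies, then the optimality of $\pi\opt_D$, and then Lemma~\ref{lem:rect}:
\[
  \rho^S(\pi\opt_S)-\rho^S(\pi\opt_R)
  \le 2c+\rho^D(\pi\opt_S)-\rho^D(\pi\opt_R)
  \le 2c+\rho^D(\pi\opt_D)-\rho^D(\pi\opt_R)
  \le 2c+\frac{\bar\epsilon_2}{1-\gamma}.\qedhere
\]
\end{proof}

\section{Proofs: Section~\ref{sec:examples}}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Model $i$ produces the trajectory $0,i,+,+,\dots$. Two of these trajectories differ only
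at time $1$, so $\epsilon_1(\pi)=2\gamma$ for the only policy $\pi$. Nonzero rewards begin
at time $2$ when $r=g(s)$ and at time $1$ when $r=g(s')$. In both cases, a trajectory
absorbed in $\pm$ earns $\pm W$, where $W=\gamma\kappa\,\rmax/(1-\gamma)$. Thus
$\rho^S(\pi)=W$.

The model $P^\xi$ enters corridor $j$ with probability $\xi_j$ and continues from there to
$+$ with probability $\xi_j$. Its return is therefore $(2\norm{\xi}_2^2-1)W$. This is
smallest at the uniform distribution $f$, which belongs to $\Xi$. Hence
\[
  \rho^S(\pi)-\rho^D(\pi)=2\Bigl(1-\frac1N\Bigr)W
  =\Bigl(1-\frac1N\Bigr)\frac{\kappa\,\rmax}{1-\gamma}\,\epsilon_1(\pi).
\]
For $\kappa=1$, this exceeds the right-hand side of \eqref{eq:original} when $1-1/N>\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:residual}]
Let $p$ be the probability that $\pi$ waits in state $0$. In every model $P^\xi$, the
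process is in $0$ at time $t$ with probability $p^t$, and the remaining probability is
split equally between $+$ and $-$. Consequently, $\epsilon_1=0$ and
\[
  \rho^S(\pi)=\rho^D(\pi)=\frac{-p/5}{1-p/2}.
\]
This is maximized only at $p=0$, where it is $0$, and it equals $-2/5$ at $p=1$.

The worst model in $\mathcal P^R$ sends both $+$ and $-$ to $-$. These states then have
values $0$ and $-2$, so \emph{go} is worth $-1/2$ and
\[
  \rho^R(\pi)=\frac{-p/5-(1-p)/2}{1-p/2}=-\frac35+\frac{1}{10-5p}.
\]
Thus $\pi\opt_R$ has $p=1$, and both losses equal $2/5$.

Finally, for any choice of $\xi_D$, we have $v_D(0)=0$ and $v_D(+)=-v_D(-)$. It follows
that $\delta(0,\text{go},\xi)=0$ and $\delta(0,\text{wait},\xi)=-1/5$ for every $\xi$. In
the other states, $\min_\xi\delta(\pm,a,\xi)\le\delta(\pm,a,\xi_D)=0$ by the Bellman
equation. Therefore $\epsilon_2=0$.
\end{proof}

\section{Related Work}\label{app:related}

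\paragraph{Soft-robust error bounds.}
The objectives, the quantity $\epsilon_1$, the bound \eqref{eq:original}, and the two-step
analysis are due to \citet{lobo}. The two proofs of \eqref{eq:original} are related by
duality. With a common reward vector, \eqref{eq:swap} can be recovered by multiplying the
vector identity in the proof of their Lemma~E.1 by $r_\pi$. We obtain the scalar identity
directly and bound it using only the range of a value function. This removes that lemma,
their matrix norm Lemma~B.1, and any reference to the occupancy frequency of the averaged
model. It also handles model-dependent rewards at no extra cost. Their other theorem, on
post-decision surprise (Theorem~3.3), already follows at once by conditioning on the data,
and we do not revisit it.

\paragraph{Value difference identities.}
Equation \eqref{eq:telescope} is the familiar telescoping identity associated with the
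simulation lemma \citep{kearns} and the performance difference lemma \citep{kakade}.
\citet[Lemma~1]{xie} state it for an arbitrary test function and observe that it amounts
to the flow equation. The exchange in \eqref{eq:swap} is the classical way of writing a
covariance with an independent copy. Our contribution is to combine the two into a proof
of \eqref{eq:original}, and to give the optimal constants and the counterexamples.

\paragraph{Static and averaged models.}
\citet{mannor} approximate the bias and variance of values computed from an estimated
model. \citet{luis} use the fact that the mean value equals the value of the mean model in
acyclic MDPs with independent transition rows. \citet{jin} analyze federated learning
through the averaged MDP and measure heterogeneity by transition probabilities rather than
occupancy frequencies. More recently, \citet{benyamine} study when objectives with static
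or resampled models admit dynamic programming, and \citet{li} establish strong duality for
robust MDPs with static uncertainty. Our proofs use none of these results.

\end{document}
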